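# Von Mises expansions for penalized M-estimators in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when influence functions predict the effect of contamination on a nondifferentiable penalized M-estimator whose dimension is proportional to the sample size $n$. The answer depends on a geometric complexity $H$ of the penalty. For robust regression with a strongly convex penalty, an adversary who deletes, reweights or relabels a fraction $\varepsilon$ of the observations moves the estimator by a squared distance $O(\varepsilon)$. We prove that a sum of individual influences predicts the whole displacement with squared error $O(\varepsilon H/(n\log(1/\varepsilon)))$, simultaneously for all such contaminations, and that this order is optimal. Lasso, fused lasso, group lasso and nuclear norm type penalties all have $H=O(n)$. The design need not be Gaussian or well conditioned, and no stability of the selected model is assumed.

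*Keywords:* area formula; influence function; lasso; proportional asymptotics; robust statistics

## 1. Introduction

The influence function owes its role in robust statistics to an approximation. When a small fraction of the data is contaminated, an estimator should move by roughly the sum of the influences of the contaminated points (von Mises [20], Hampel [11]). Avella-Medina [3] defined the influence function of a nondifferentiable penalized M-estimator by smoothing the penalty, and computed it for the lasso and its relatives; see also Öllerer *et al.* [14]. The validity of the approximation is left open in [3], where the obstacle is also identified. The influence function vanishes on the variables that were not selected, so it cannot see a change of the selected model. This matters most when the dimension $d$ is proportional to $n$, because many variables are then close to entering or leaving the model.

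Several special cases are understood. For smooth losses with a ridge penalty, El Karoui [9] expanded the effect of one observation, and Cui [8] derived the distribution of these effects. Groups of observations have been treated under smoothness conditions by Zou *et al.* [22] and Rubinstein and Hopkins [17].

For nonsmooth penalties, the literature has concentrated on deleting a single observation (Rahnama Rad and Maleki [16]). Stephenson and Broderick [18] give conditions under which the support does not change. Auddy *et al.* [2] control its changes for the elastic net with isotropic Gaussian design, and Lin *et al.* [12] cover block-separable penalties. Bellec [4, 5] dispenses with support stability. For Gaussian designs and general strongly convex penalties, he approximates one scalar per deletion, the prediction at the deleted point.

This article proves the expansion for the entire coefficient vector, uniformly over adversarially chosen groups of up to $\varepsilon n$ observations:

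$$\Big|\tilde\theta-\hat\theta-\frac1n\sum_{i\in I}\mathrm{IF}_i\Big|_\Sigma^2\le C\varepsilon\min\Big\{1,\frac{H}{n\log(1/\varepsilon)}\Big\}.\tag{1.1}$$

Here $\hat\theta$ and $\tilde\theta$ are the estimates before and after contaminating the group $I$, the norm is the prediction norm, and $H\ge n$ bounds the complexity of the penalty.

There are three contributions. First, (1.1) holds for bounded-score losses, nonseparable penalties and a class of non-Gaussian designs, with no lower bound on the eigenvalues of the covariance. For the usual penalties with a ridge term, it justifies the influence function for every contamination of $o(n)$ observations. Second, (1.1) is sharp in both $\varepsilon$ and $H$. In particular, convexity alone does not suffice, even for one observation. Third, we prove a quantitative form of Rademacher's theorem for proximal maps, which takes the place of all arguments about the selected model.

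Section 2 states the expansion and the matching lower bound. Section 3 removes the ridge term for Gaussian least squares. Section 4 presents the differentiation theorem, and Section 5 discusses limitations. All proofs are in Section 6.

## 2. Penalized M-estimators and von Mises expansions

### 2.1. Background

Let $y_i=x_i^T\beta+\xi_i$ for $i=1,\dots,n$, where $x_i\in\mathbb R^d$ has covariance $\Sigma$. We write $|\cdot|$ for the Euclidean norm, $|\theta|_\Sigma=|\Sigma^{1/2}\theta|$, and $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms. The estimator $\hat\theta$ minimizes

$$\Lambda(\theta)=\frac1n\sum_{i=1}^n\omega_i\,\rho(y_i-x_i^T\theta)+p(\theta).\tag{2.1}$$

The weights $\omega_i\in[0,1]$ are fixed, and at least half of them equal one. Observations of weight zero form a reserve from which outliers can be added.

An *$\varepsilon$-contamination* consists of a set $I$ of at most $\varepsilon n$ indices, with new weights $\tilde\omega_i\in[0,1]$ and new responses $\tilde y_i\in\mathbb R$ for $i\in I$. All of these may depend on the whole sample. The minimizer of the contaminated criterion is $\tilde\theta$.

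Let $\hat A$ be the derivative at $u=0$ of $u\mapsto\operatorname{argmin}\{\Lambda(\theta)-u^T\theta\}$. It exists almost surely under the assumptions below. For the elastic net it is the inverse Hessian on the selected variables, padded with zeros. This is the matrix $S^{-1}$ of [3, Proposition 2] at the empirical distribution. With $\psi=\rho'$, put

$$r_i=y_i-x_i^T\hat\theta,\qquad D_i=\omega_i\psi'(r_i),\qquad\lambda_i=\frac{x_i^T\hat Ax_i}{n},\qquad\kappa_i=\frac{\lambda_i}{1-D_i\lambda_i}\ge0.$$

The influence of the change made to observation $i$ is

$$\mathrm{IF}_i=(1+D_i\kappa_i)\,b_i\,\hat Ax_i,\qquad b_i=\tilde\omega_i\,\psi(\tilde y_i-x_i^T\hat\theta-\kappa_ib_i)-\omega_i\psi(r_i).\tag{2.2}$$

The scalar equation has a unique root because $\psi$ is continuous and nondecreasing. Thus $\mathrm{IF}_i$ is computed from the original fit, without knowledge of $\Sigma$ or of the other contaminated points.

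When the leverage $\lambda_i$ is negligible, an added point has influence $\psi(\tilde y_i-x_i^T\hat\theta)\hat Ax_i$. This is the formula of [3], apart from the term produced by renormalizing the weights. The leverage corrections in (2.2) are known. For a deletion they give the one-step formula of [15, 16], and for an addition the proximal correction of [9].

### 2.2. Complexity of a penalty

Let $p$ be closed, proper and convex, and let $\mathcal G=\{(\theta,u):u\in\partial p(\theta)\}$. We define

$$H(p)=\log\sup_{\mathcal V}\#\{\text{connected components of }(\mathcal G\times\mathcal G)\cap\mathcal V\},$$

where $\mathcal V$ ranges over the affine subspaces of $\mathbb R^{4d}$.

**Lemma 1.** *The complexity is unchanged by invertible affine reparametrization, by positive scaling and by adding a convex quadratic. Moreover:*

(i) *If $\mathcal G$ is a union of $N$ convex sets, then $H(p)\le2\log N$.*

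(ii) *If $\mathcal G$ is a linear image of the common zero set of polynomials of degree at most two in $N$ variables, then $H(p)\le2N\log3$.*

**Example 1 (Lasso type penalties).** Let $p(\theta)=|M\theta|_1$, where $M$ has $k$ rows. Each sign pattern of $M\theta$ gives a convex piece of $\mathcal G$, so $H(p)\le2k\log3$. This covers the lasso, the fused lasso and trend filtering.

**Example 2 (Nuclear norm).** For $d_1\times d_2$ matrices with $d_1\ge d_2$, we have $U\in\partial\|\Theta\|_*$ exactly when

$$\Theta=UT,\qquad T=Q^TQ,\qquad U^TU+B^TB=\mathrm{Id},\qquad BT=0$$

for some $d_2\times d_2$ matrices $T,Q,B$. Hence $H(p)\le10\,d_1d_2\log3$.

**Example 3 (Group lasso type penalties).** The case $d_2=1$ of Example 2 describes the Euclidean norm. Using one such system per group gives $H(p)=O(d+k)$ for $p(\theta)=\sum_g|M_g\theta|$, where $k$ is the total number of rows of the $M_g$. The groups may overlap.

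### 2.3. Uniform expansion

Fix $L\ge1$ and suppose that $d\le Ln$. The positive constants $C$ and $c$ depend only on $L$. We make the following assumptions.

(A1) $x_i=\Sigma^{1/2}z_i$, where $\Sigma$ is positive definite and the $z_i$ are i.i.d. and centered, with identity covariance. Each $z_i$ is distributed as an $L$-Lipschitz function of a standard Gaussian vector. It has a positive $C^2$ density whose logarithm has Hessian of norm at most $L$.

(A2) The $\xi_i$ are i.i.d. and independent of the design, with a positive $C^2$ density $f$ satisfying $|(\log f)''|\le L$.

(A3) The loss $\rho$ is convex, $\psi$ is $L$-Lipschitz, and $\min(|r|,1)/L\le|\psi(r)|\le L$. At most $L$ breakpoints divide $\mathbb R$ into intervals on which $\psi'$ exists and is $L$-Lipschitz.

(A4) The function $p-|\cdot|_\Sigma^2/(2L)$ is closed, proper and convex. The minimizer of $p$ is within distance $L$ of $\beta$ in the norm $|\cdot|_\Sigma$.

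By Caffarelli's contraction theorem [7], (A1) holds for every centered isotropic density $e^{-U}$ with $L^{-1}\mathrm{Id}\preceq\nabla^2U\preceq L\,\mathrm{Id}$. Assumption (A2) allows Cauchy errors, and (A3) covers Huber's loss. Assumption (A4) holds if $|\beta|_\Sigma\le L$ and $p$ is any positive multiple of a penalty from Examples 1–3, plus $\mu|\theta|^2/2$ with $\mu\ge\|\Sigma\|/L$.

**Theorem 1.** *Assume* (A1)–(A4). *Let $H\ge\max\{n,H(p)\}$ and $1/n\le\varepsilon\le1/2$. With probability at least $1-C\exp\{-cn/\log^2(1/\varepsilon)\}$, inequality* (1.1) *holds simultaneously for all $\varepsilon$-contaminations.*

**Remark 2.1.** Write $\delta^2=H/(n\log(1/\varepsilon))$. The proof also gives

$$|\tilde\theta-\hat\theta|_\Sigma\ge c\Big(\frac1n\sum_{i\in I}\kappa_i^2b_i^2\Big)^{1/2}-C\delta\sqrt\varepsilon.$$

Suppose that the leverages are bounded away from zero and that $\varepsilon n$ scores change by amounts of order one. For small $\delta$, the displacement then has order $\sqrt\varepsilon$, and the relative error of the expansion is $O(\delta)$.

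The next result shows that the bound cannot be improved.

**Theorem 2.** *Let $d=n$, $\beta=0$ and $\omega_i=1$. Let the design and the errors be standard Gaussian, and let $\rho$ be Huber's loss with cutoff one. There are absolute constants $c,\varepsilon_0>0$ with the following property. For all $1/n\le\varepsilon\le\varepsilon_0$ and $H\ge n$, there is a penalty satisfying* (A4) *with $L=1$ and $H(p)\le H$ such that, with probability at least $c$, some $\varepsilon$-contamination has*

$$\Big|\tilde\theta-\hat\theta-\frac1n\sum_{i\in I}\mathrm{IF}_i\Big|^2\ge c\,\varepsilon\min\Big\{1,\frac H{n\log(1/\varepsilon)}\Big\}.$$

Consequently, the remainder is $o_P(\sqrt\varepsilon)$ uniformly over contaminations and over admissible penalties of complexity at most $H$ **if and only if** $H=o(n\log(1/\varepsilon))$. Taking $\varepsilon=1/n$ shows that complexity of order $n\log n$ can defeat the expansion for a single observation.

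## 3. Penalized least squares

For the square loss and Gaussian data, the fitted values admit an expansion without strong convexity. This covers the ordinary lasso.

**Proposition 1.** *Let $\rho(r)=r^2/2$ and $\omega_i=1$. Let $x_i\sim N(0,\Sigma)$ and $\xi_i\sim N(0,1)$ all be independent, with $\Sigma$, $\beta$ and $d$ arbitrary. Let $p$ be finite and convex, and suppose that* (2.1) *has a minimizer for every response vector. Denote the vector of fitted values by $F(y)$. Let $H\ge\max\{n,H(p)\}$ and $1/n\le\varepsilon\le1/2$. With probability at least $1-C\exp\{-cn/\log(1/\varepsilon)\}$,*

$$\frac1n|F(y+v)-F(y)-\nabla F(y)v|^2\le\frac{C\varepsilon H}{n\log(1/\varepsilon)}$$

*for all $v$ with at most $\varepsilon n$ nonzero entries and $|v|^2\le\varepsilon n$. The constants are absolute.*

## 4. Connections to tame geometry

Rademacher's theorem makes a Lipschitz map differentiable almost everywhere, but gives no scale at which the derivative is accurate. We obtain such a scale by counting solutions of equations. Combining such counts with integral geometry is a classical idea; see Yomdin and Comte [21]. Here we need a form that stays effective as the dimension grows.

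Let $P:\mathbb R^d\to\mathbb R^d$ be the gradient of a convex function, and suppose that $P$ is $1$-Lipschitz. Where it exists, its Jacobian $K(w)$ is symmetric with spectrum in $[0,1]$. We say that $P$ has *multiplicity at most $e^H$* if

$$w+a\{P(w+v)-P(w)\}=b\tag{4.1}$$

has at most $e^H$ isolated solutions $w$, for all $a\in\mathbb R$ and $v,b\in\mathbb R^d$.

The proximal map of $p$ has multiplicity at most $e^{H(p)}$. Indeed, write $w=\theta+u$ and $w+v=\theta'+u'$ with $(\theta,u),(\theta',u')\in\mathcal G$. The solution set of (4.1) is then a linear image of an affine section of $\mathcal G\times\mathcal G$.

The constants in this section are absolute.

**Lemma 2.** *Let $P$ have multiplicity at most $e^H$ and let $B$ be a ball of radius $R$. For $0<t<1$ and $v\in\mathbb R^d$,*

$$\int_Bt^{-\|K(w+v)-K(w)\|_*/2}\,dw\le\exp\Big(H+Cd+\frac{R^2}4+\frac{|v|^2}{4t^2}\Big).$$

Call a random vector *$t$-regular* if it is centered and is distributed as a $t$-Lipschitz function of a standard Gaussian vector.

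**Theorem 3.** *In the setting of Lemma 2, let $t\le1/2$ and $u\ge0$. There is a set $\mathcal B\subset B$ of volume at most $\exp(H+Cd+R^2/4-u)$ with the following property. At every $w\in B\setminus\mathcal B$ the map $P$ is differentiable, and every $t$-regular $V$ satisfies*

$$E|P(w+V)-P(w)-K(w)V|\le Ct\sqrt{\frac{u+d}{\log(1/t)}}.$$

The exceptional set does not depend on the law of $V$. Its volume is also small enough that we can apply the theorem at a data-dependent point $w$, knowing only that its density is at most $C^n$.

## 5. Discussion

The influence function of [3] remains accurate in high dimensions whether or not the selected model is stable. By Lemma 2, a proximal map of moderate complexity can change its derivative in only a small fraction of directions under a small perturbation, outside a set of very small volume. The perturbation caused by a group of observations is spread over too many directions to be much affected.

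The results have three limitations. Theorem 1 requires strong convexity, so the Huber lasso without a ridge term is not covered. The adversary may select among the covariates but may not construct new ones. Finally, Theorem 2 proves optimality over a complexity class. A particular penalty may admit a faster rate, as the leave-one-out risk bounds of [2, 12] suggest.

## 6. Proofs

We use the area formula [10], the Gaussian Poincaré and concentration inequalities, and the entropy inequality $E_Qg\le\log E_{Q_0}e^g+\mathrm{KL}(Q\|Q_0)$ [6]. We also use standard bounds for nets and sub-Gaussian matrices [19].

### Proof of Lemma 1

The three operations transform $\mathcal G$ by affine bijections. In case (i), an affine section of $\mathcal G\times\mathcal G$ is a union of $N^2$ convex sets. In case (ii), it is a linear image of a real variety in $\mathbb R^{2N}$ defined by equations of degree at most two. By Milnor [13], such a variety has at most $2\cdot3^{2N-1}$ components. ∎

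### Proof of Lemma 2

For $|a|\le1$, the map $w\mapsto w+(a/t)\{P(w+v)-P(w)\}$ sends $B$ into a ball of radius $R'=R+|v|/t$. Comparison with a Gaussian integral bounds the volume of this ball by $(8\pi)^{d/2}e^{R'^2/8}$. A point at which the map has an invertible derivative is isolated in its fiber.

Let $\nu_j(w)\in[-1,1]$ be the eigenvalues of $K(w+v)-K(w)$. The area formula gives

$$\int_B\prod_j|1+a\nu_j(w)/t|\,dw\le e^H(8\pi)^{d/2}e^{R^2/4+|v|^2/(4t^2)}.\tag{6.1}$$

For every real $x$,

$$\frac12\int_{-1}^1\log|1+ax|\,da\ge\log^+|x|-1.$$

For $|x|\ge1$, this holds because the integral of $\log|\cdot|$ over an interval of length two is at least $-2$. For $|x|<1$, the left side is at least $\frac12\int_0^1\log(1-a^2)\,da=\log2-1$. Also, for $|\nu|\le1$,

$$\log^+(|\nu|/t)\ge\tfrac12(|\nu|-\sqrt t)\log(1/t)\ge\tfrac12|\nu|\log(1/t)-1.$$

Averaging (6.1) over $a\in[-1,1]$ and applying Jensen's inequality proves the lemma. ∎

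### Proof of Theorem 3

Let $G$ be standard Gaussian in $\mathbb R^d$ and let $\ell=\log(1/t)$. Let $\mathcal B$ consist of the points of $B$ at which $P$ is not differentiable or

$$E\,t^{-\|K(w+tG)-K(w)\|_*/2}>e^u.$$

Since $Ee^{|G|^2/4}=2^{d/2}$, Lemma 2 and Markov's inequality give the volume bound.

Fix $w\in B\setminus\mathcal B$. The remainder $Q(v)=P(w+v)-P(w)-K(w)v$ is $1$-Lipschitz and is a gradient. For $0<\sigma\le t$, write $Q_\sigma(v)=EQ(v+\sigma G)=\nabla\Phi_\sigma(v)$. The divergence of $N(v,\sigma^2\mathrm{Id})$ from $N(0,t^2\mathrm{Id})$ is at most $d\log(t/\sigma)+|v|^2/(2t^2)$. The entropy inequality therefore gives, for every $v$,

$$\|\nabla Q_\sigma(v)\|_*\le2m_\sigma(v),\qquad m_\sigma(v):=\frac{u+d+d\log(t/\sigma)+|v|^2/t^2}{\ell}.\tag{6.2}$$

We claim that if $W$ is $\gamma$-regular with $\gamma\le t$, then

$$|EQ_\sigma(v+W)-Q_\sigma(v)|\le C\gamma\sqrt{m_\sigma(v)}.\tag{6.3}$$

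Realize $W$ as a $\gamma$-Lipschitz function of a Brownian motion at time one. The martingale $W_s=E(W\mid\mathcal F_s)$ starts at zero. Its diffusion matrix is a conditional expectation of the Jacobian of that function, so it has norm at most $\gamma$. In particular, $E|W_s|^2\le t^2d$.

For a unit vector $e$, put $\alpha=\gamma\sqrt{m_\sigma(v)}$ and

$$\chi(x)=\{\Phi_\sigma(x+\alpha e)-\Phi_\sigma(x)\}/\alpha.$$

Then $|\chi-e^TQ_\sigma|\le\alpha/2$ everywhere. By Itô's formula and (6.2),

$$|E\chi(v+W)-\chi(v)|\le\frac{\gamma^2}{\alpha}\int_0^1E\{m_\sigma(v+W_s+\alpha e)+m_\sigma(v+W_s)\}\,ds\le\frac{C\gamma^2m_\sigma(v)}\alpha.$$

The last step uses $\alpha^2/(t^2\ell)\le m_\sigma(v)/\log2$. Taking the supremum over $e$ proves (6.3).

Now apply (6.3) with $\sigma=2^{-j}t$ and $W=\sqrt3\,\sigma G$, for which $EQ_\sigma(v+W)=Q_{2\sigma}(v)$. Summing over $j\ge1$ gives

$$|Q_t(v)-Q(v)|\le Ct\sum_{j\ge1}2^{-j}\sqrt{(j+1)\,m_t(v)}\le Ct\sqrt{m_t(v)}.\tag{6.4}$$

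Since $Q(0)=0$,

$$Q(V)=\{Q(V)-Q_t(V)\}+\{Q_t(V)-EQ_t(V)\}+\{EQ_t(V)-Q_t(0)\}+\{Q_t(0)-Q(0)\}.$$

We have $Em_t(V)\le2(u+d)/\ell$. The first and last terms are controlled by (6.4), and the third by (6.3). For the second, the Poincaré inequality bounds the mean square by

$$t^2E\|\nabla Q_t(V)\|_F^2\le t^2E\|\nabla Q_t(V)\|_*\le2t^2Em_t(V).\qquad∎$$

### Proof of Theorem 1

*Step 1: Rescaling.* Let $X$ have rows $X_i=z_i^T/\sqrt n$. In the variable $h=\sqrt n\,\Sigma^{1/2}(\theta-\beta)$, the criterion $n\Lambda$ becomes

$$\sum_i\omega_i\rho(\xi_i-X_ih)+q(h).$$

Here $q$ is $L^{-1}$-strongly convex, $H(q)\le H$, and the minimizer of $q$ has norm at most $L\sqrt n$. From now on, $h$ denotes the minimizer of this criterion.

Let $P$ be the proximal map of $q$. Put $\Psi=\Psi(r)=(\omega_i\psi(r_i))_i$, $D=\operatorname{diag}(D_i)$ and $w=h+X^T\Psi$. The optimality condition $X^T\Psi\in\partial q(h)$ says that $h=P(w)$. Thus $(w,r)$ is the unique solution of

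$$w-P(w)=X^T\Psi(r),\qquad r+XP(w)=\xi.\tag{6.5}$$

Let $K=K(w)$, which satisfies $\|K\|\le L/(L+1)$. For a matrix $M$ whose rows are indexed by a set of observations, define

$$T_M=\mathrm{Id}-K+K^{1/2}M^TDMK^{1/2},\qquad A_M=K^{1/2}T_M^{-1}K^{1/2},$$

with $D$ restricted to that set. Then $T_M\succeq\mathrm{Id}/(L+1)$ and $\|A_M\|\le L$. Moreover, $x=A_Mg$ is the unique solution of

$$x=K(x+g-M^TDMx).\tag{6.6}$$

The resolvent identity gives, for every set $I$,

$$A_{X_{I^c}}X_I^T=A_XX_I^T(\mathrm{Id}+D_I\Gamma_I),\qquad\Gamma_I=X_IA_{X_{I^c}}X_I^T.\tag{6.7}$$

*Step 2: The law of the fit.* Given $X$, the vector $\xi=r+X\nabla q^*(X^T\Psi(r))$ is an injective Lipschitz function of $r$, where $q^*$ is the convex conjugate. Hence $r$ has a density, and $\Psi\ne0$ almost surely.

Write $\varphi$ for the joint density of any number of rows of $X$, and $f$ also for the joint density of $\xi$. Let $\mathcal A(w,r)=\{X:X^T\Psi(r)=w-P(w)\}$. We claim that $(w,r,X)$ has law

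$$|\Psi(r)|^{-d}\,\varphi(X)\,f(r+XP(w))\,\det T_X\;dX\,dw\,dr,\tag{6.8}$$

where $dX$ is Lebesgue measure on $\mathcal A(w,r)$. Related Kac–Rice and coarea formulas are used in [1, 4].

To prove the claim, partition according to the first index $j$ with $\Psi_j\ne0$, and fix the other rows. Equations (6.5) express $(X_j,\xi)$ as a locally Lipschitz function of $(w,r)$. This function is injective, by uniqueness of the solution. The derivative of the system in $(w,r)$ has determinant

$$\det\begin{pmatrix}\mathrm{Id}-K&-X^TD\\XK&\mathrm{Id}\end{pmatrix}=\det T_X.$$

Its derivative in $(X_j,\xi)$ has determinant $\pm\Psi_j^d$. Finally, $dX=(|\Psi|/|\Psi_j|)^d\,dX_{-j}$. The area formula yields (6.8).

In particular, $K$ and $D$ exist almost surely. The solution is a Lipschitz function of a linear tilt of the criterion. Linearizing the optimality conditions and using (6.6) gives $\hat A=\Sigma^{-1/2}A_X\Sigma^{-1/2}$. Hence $\lambda_i=X_iA_XX_i^T$, and (6.7) gives $\kappa_i=\Gamma_{\{i\}}$.

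With $a_i=(1+D_i\kappa_i)b_i$ and $\delta^2=H/(n\log(1/\varepsilon))$, we must prove

$$|\tilde h-h-A_XX_I^Ta|\le C\min(1,\delta)\sqrt{\varepsilon n}.\tag{6.9}$$

Note that $|b|\le2L\sqrt{\varepsilon n}$. With probability at least $1-Ce^{-n}$ we have $\|X\|\le C$, and then both $\tilde h-h$ and $A_XX_I^Ta$ are $O(\sqrt{\varepsilon n})$. We may therefore assume that $\delta$ is below a small constant.

Put $\tau=1/\log(1/\varepsilon)\le\delta^2$. Then $\varepsilon$ is small, and $\varepsilon\log(3/\varepsilon)$ is a small multiple of $\tau^2$. Unchanged observations have $b_i=0$, so we may take $|I|=m:=\lfloor\varepsilon n\rfloor$.

*Step 3: A regular event.* Let $\pi$ be a density on $\mathbb R^k$ with $\nabla^2\log\pi\succeq-\eta\,\mathrm{Id}$. Then

$$\pi(x+v)\ge\pi(x)\exp\{v^T\nabla\log\pi(x)-\eta|v|^2/2\}.\tag{6.10}$$

Integrating in $x$ shows that the score of $\pi$ is sub-Gaussian with variance parameter $\eta$. Integrating in $v$ shows that $\pi\le\eta^{k/2}$. Hence the event

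$$\Omega_0=\{\|X\|\le C_1,\ \ \|\nabla\log\varphi(X)\|\le Cn,\ \ |\nabla\log f(\xi)|\le C\sqrt n\}$$

has probability at least $1-Ce^{-n}$. On $\Omega_0$, strong convexity gives $|h|,|w|\le C\sqrt n$, and (6.10) gives $f(\xi)\le C^nf(r)$.

By the first sentence of Step 2, the law of $r$ restricted to $\Omega_0$ has density at most $C^nf$. For $E\subset\mathbb R$ of small measure $\alpha$, it follows that

$$\Pr(\Omega_0,\ \#\{i:r_i\in E\}\ge k)\le C^n(C\alpha)^k.$$

Let $t=C_2\sqrt\varepsilon$, where $C_2$ is chosen in Step 4 and depends only on $C_1$ and $L$. First take $E=[-c,c]$ and $k=n/4$. Then take $E$ to be the $\sqrt t$-neighborhood of the breakpoints. Except with probability $Ce^{-n}$, we obtain:

(R1) $|\Psi|^2\ge cn$, and at most $C\tau n$ residuals are within $\sqrt t$ of a breakpoint.

For a fixed unit vector $e$, the conditional density of $X^Te$ given $(\mathrm{Id}-ee^T)X$ satisfies (6.10) with $\eta=Ln$. So for each fixed $\Psi$ with $|\Psi|^2\ge cn$, the density of $X^T\Psi$ is at most $C^n$. Its value at $w-P(w)$ is $|\Psi|^{-d}\int_{\mathcal A(w,r)}\varphi\,dX$.

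Integrating (6.8) now shows that the law of $w$, restricted to $\Omega_0$ and (R1), has density at most $C^n$. Apply Theorem 3 with $R=C\sqrt n$ and $u=H+Cn$. Except with probability $Ce^{-n}$, we obtain:

(R2) $E|P(w+V)-P(w)-KV|\le C\delta\sqrt{\varepsilon n}$ for every $t$-regular $V$, with $w$ held fixed.

Finally, let $h^{(I)}$ be the fit without the observations in $I$. It is independent of $X_I$, and $|h-h^{(I)}|\le C\sqrt{\varepsilon n}$ on $\Omega_0$. For a fixed unit vector $e$, concentration gives $|X_Ie|\le\sqrt\varepsilon+\tau$ except with probability $e^{-c\tau^2n}$. A union bound gives:

(R3) $|X_Ih|\le C\tau\sqrt n$ for all $I$ of size $m$.

Let $\Omega$ be the intersection of $\Omega_0$ and (R1)–(R3). Then $\Pr(\Omega^c)\le Ce^{-c\tau^2n}$.

*Step 4: Fresh rows.* Fix a set $I$, a pair $(w,r)$ satisfying (R1) and (R2), and a matrix $M$ with rows indexed by $I^c$ and $\|M\|\le C_1+1$. For an $m\times d$ matrix $N$ and $b\in\mathbb R^I$, put

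$$\Delta h=A_MN^Tb,\qquad\Delta u=N^Tb-M^TDM\Delta h.$$

Consider the following properties, the last two for all $|b|\le2L\sqrt{\varepsilon n}$:

(a) $\|NA_MN^T-\kappa\,\mathrm{Id}\|\le C_3\delta$ for some $\kappa\in[0,L^2]$.

(b) $|P(w+\Delta h+\Delta u)-P(w)-\Delta h|\le C_3\delta\sqrt{\varepsilon n}$.

(c) $|\Psi_{I^c}(r_{I^c}-M\Delta h)-\Psi_{I^c}(r_{I^c})+DM\Delta h|\le C_3\delta\sqrt{\varepsilon n}$.

Call $(w,r,M,N)$ *bad* if $(w,r,M)$ is as above, $\|N\|\le C_1$, and one of (a)–(c) fails. We claim that for every $C_0$ there is a $C_3$ such that, if $N$ has the law of $X_I$,

$$\Pr\nolimits_N\{(w,r,M,N)\text{ is bad}\}\le e^{-C_0\delta^2n}.\tag{6.11}$$

For fixed $b$, the vector $N^Tb$ is $(L|b|/\sqrt n)$-regular, with covariance $|b|^2\mathrm{Id}/n$. When $|b|=1$, the variable $|A_M^{1/2}N^Tb|$ has second moment $\kappa=\operatorname{tr}(A_M)/n$ and sub-Gaussian fluctuations of order $n^{-1/2}$. A $1/4$-net of the unit sphere of $\mathbb R^I$ gives (a) with the required probability.

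Next fix $|b|\le2L\sqrt{\varepsilon n}$. The vectors $\Delta h+\Delta u$ and $M\Delta h$ are bounded linear images of $N^Tb$, so both are $t$-regular for a suitable $C_2$. By (6.6), $K(\Delta h+\Delta u)=\Delta h$. Thus (R2) bounds the mean of the left side of (b) by $C\delta\sqrt{\varepsilon n}$.

For (c), write $V=M\Delta h$. The $i$th remainder is at most $L|V_i|$. If $r_i$ is farther than $\sqrt t$ from the breakpoints, it is also at most $LV_i^2/\sqrt t$. Since $EV_i^4\le Ct^4$, (R1) bounds the mean square of the left side of (c) by $Ct^2n(\tau+t)\le C\delta^2\varepsilon n$.

Both left sides are $Ct$-Lipschitz functions of the underlying Gaussian vector. They exceed their means by $s\delta\sqrt{\varepsilon n}$ with probability at most $e^{-cs^2\delta^2n}$. They are also $C$-Lipschitz in $b$ when $\|N\|\le C_1$. A net of relative mesh $\varepsilon$ has at most $(3/\varepsilon)^m\le e^{\tau n}$ points, and a union bound proves (6.11).

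*Step 5: Exchanging rows without changing the fit.* The actual rows $X_I$ are not independent of $(w,r)$. We show that they nevertheless inherit (6.11). Let $N$ be a copy of $X_I$ independent of the data, and put

$$Y=X_{I^c}+\frac{\Psi_{I^c}\Psi_I^T(X_I-N)}{|\Psi_{I^c}|^2}.$$

Then $N^T\Psi_I+Y^T\Psi_{I^c}=X^T\Psi$. For fixed $(w,r)$, the map

$$(X_I,X_{I^c},N)\mapsto(N,Y,X_I)$$

is therefore an affine involution of $\mathcal A(w,r)\times\mathbb R^{m\times d}$, so it preserves Lebesgue measure.

Let $\Omega'=\{\|N\|\le C_1,\ |Nh|\le C\tau\sqrt n\}$. Given any data in $\Omega$, this event has probability at least $1/2$. On $\Omega\cap\Omega'$, the matrix $Y-X_{I^c}$ has rank at most one and norm at most $C\sqrt\varepsilon$, by (R1).

The joint density of $(w,r,X,N)$ is (6.8) multiplied by $\varphi(N)$. We compare its factors before and after the involution, starting from a point of $\Omega\cap\Omega'$.

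- The factor $|\Psi|^{-d}\varphi(X_I)\varphi(N)$ is unchanged.
- By (6.10) and the bound on the score, $\varphi(X_{I^c})\le e^{C\sqrt\varepsilon\,n}\varphi(Y)$.
- By (R3), the argument of $f$ moves by at most $C\tau\sqrt n$. By (6.10), $f$ decreases by a factor of at most $e^{C\tau n}$.
- The two matrices $T$ have spectra in $[c,C]$, and their difference has rank at most $2m+2$. Their determinants differ by a factor of at most $C^{m+1}$.

Changing variables and using (6.11), we get

$$\Pr\{\Omega\cap\Omega',\ (w,r,Y,X_I)\text{ is bad}\}\le e^{C\tau n}\Pr\{(w,r,X_{I^c},N)\text{ is bad}\}\le e^{C\tau n-C_0\delta^2n}.$$

The constant $C$ here does not depend on $C_0$.

The map $M\mapsto A_M$ is Lipschitz in operator norm on bounded sets. Replacing $Y$ by $X_{I^c}$ thus changes the left side of (a) by at most $C\sqrt\varepsilon$, and those of (b) and (c) by at most $C\sqrt\varepsilon\,|b|$. Recall that $\sqrt\varepsilon\le\delta$.

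Suppose now that the data lie in $\Omega$ and that one of (a)–(c), with a suitably larger constant, fails for $(M,N)=(X_{I^c},X_I)$. Then $(w,r,Y,X_I)$ is bad throughout $\Omega'$. Such data therefore have probability at most $2e^{C\tau n-C_0\delta^2n}$.

There are at most $e^{\tau n}$ sets $I$. Taking $C_0$ large, we conclude that, with probability at least $1-Ce^{-c\tau^2n}$, the event $\Omega$ occurs and (a)–(c) hold for $(X_{I^c},X_I)$ and every $I$.

*Step 6: Conclusion.* Work on this event and fix a contamination. Multiplying (6.7) by $X_I$ and using (a) gives $\lambda_i(1+\kappa D_i)=\kappa+O(\delta)$ for $i\in I$. Since $\delta$ is small, $\kappa_i=\kappa+O(\delta)$.

Take $b$ from (2.2), and let $\approx$ denote equality up to a vector of norm at most $C\delta\sqrt{\varepsilon n}$. By (a) and (6.7),

$$X_I\Delta h\approx(\kappa_ib_i)_{i\in I},\qquad\Delta h\approx A_XX_I^Ta.\tag{6.12}$$

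Let $\Delta\Psi$ equal $b$ on $I$ and $-DX_{I^c}\Delta h$ on $I^c$, so that $\Delta u=X^T\Delta\Psi$. Put $h'=P(w+\Delta h+\Delta u)$. By (b), $h'\approx h+\Delta h$, and

$$\partial q(h')\ni w+\Delta h+\Delta u-h'\approx X^T(\Psi+\Delta\Psi).$$

The vector of contaminated scores at $h'$ is also $\approx\Psi+\Delta\Psi$. On $I^c$ this follows from (c). On $I$ it follows from (6.12) and the equation defining $b_i$.

The contaminated criterion therefore has a subgradient $\approx0$ at $h'$. Strong convexity gives

$$\tilde h\approx h'\approx h+A_XX_I^Ta,$$

which is (6.9). Remark 2.1 follows from the first relation in (6.12). ∎

### Proof of Theorem 2

We use the rescaled variables of Step 1 above. The penalty will be close to the ridge penalty $q_0(h)=|h|^2$, but will hold many coordinates at kinks.

For $s\in[0,\varepsilon)$, obtain $\phi_s$ from $x^2/2$ by replacing it with its chord on each interval of the grid $s+\varepsilon\mathbb Z$ contained in $[-1/\varepsilon,1/\varepsilon]$. Every subgradient of $\phi_s$ at $x$ is within $\varepsilon/2$ of $x$. At an interior knot $z$, we have $\partial\phi_s(z)=[z-\varepsilon/2,z+\varepsilon/2]$. Put

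$$q(h)=\frac{|h|^2}2+\sum_{j\le k}\phi_{s_j}(h_j)+\sum_{j>k}\frac{h_j^2}2,\qquad k=\Big\lfloor\min\Big\{n,\frac{cH}{\log(1/\varepsilon)}\Big\}\Big\rfloor.$$

The graph of $\partial q$ is a union of at most $(C/\varepsilon^2)^k$ convex sets, so $H(q)\le H$ for small $c$. Assumption (A4) holds. By strong convexity, the fits with penalties $q$ and $q_0$ are within $\varepsilon\sqrt k$ of each other, for any responses.

Let $h^0$ and $r^0$ be the ridge fit and its residuals. Take $I=\{1,\dots,m\}$ with $m=\lfloor\varepsilon n\rfloor$, and set $\tilde y_i=X_ih^0-\operatorname{sgn}(r_i^0)$. Each of these $m$ scores at $h^0$ changes by at least one.

Let $\mathcal E$ be the event that $\|X\|\le3$ and all singular values of $X_I$ exceed $1/2$. It has probability at least $1/2$ for small $\varepsilon_0$. On $\mathcal E$, the gradient of the contaminated ridge criterion is $11$-Lipschitz and has norm at least $\sqrt m/2$ at $h^0$. The ridge fit therefore moves by a vector $\Delta^0$ with $|\Delta^0|\ge\sqrt m/22$. Given $\mathcal E$, the direction of $\Delta^0$ is uniform, by rotation invariance. Hence, for every $j$,

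$$\Pr(\mathcal E,\ |\Delta_j^0|\ge c\sqrt\varepsilon)\ge c.\tag{6.13}$$

Now draw the offsets $s_j$ independently and uniformly. Fix $j\le k$, data in $\mathcal E$, and the other offsets. Remove the term $\phi_{s_j}$ from the uncontaminated criterion and minimize over all coordinates except the $j$th. The resulting function $g_j$ is convex, and $g_j(x)-5x^2$ is an infimum of concave functions. So $g_j'$ exists and is $10$-Lipschitz. Let $\zeta_j$ solve $g_j'(\zeta_j)+\zeta_j=0$. It does not depend on $s_j$, and $|\zeta_j-h_j|\le\varepsilon$.

If $|\zeta_j|\le1/\varepsilon-1$, then with conditional probability $1/11$ there is an interior knot $z$ with $|z-\zeta_j|<\varepsilon/22$. In that case $-g_j'(z)$ lies in the interior of $\partial\phi_{s_j}(z)$. So $h_j=z$, and this equality persists under small tilts of the criterion. The $j$th row of $\hat A$ is then zero.

On $\mathcal E$ we have $|h|\le C\sqrt n$. Thus at most $C\varepsilon^2n$ indices violate $|\zeta_j|\le1/\varepsilon-1$, which is a small fraction of $k$.

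By (6.13), the expected number of $j\le k$ with a zero row of $\hat A$ and $|\Delta_j^0|\ge c\sqrt\varepsilon$ is at least $ck$. The same holds for some fixed choice of offsets. As this number is at most $k$, it exceeds $ck/2$ with probability at least $c/2$.

All the influences vanish on these coordinates. The remainder therefore has norm at least $c\sqrt{\varepsilon k}-2\varepsilon\sqrt k$, which is at least $c\sqrt{\varepsilon k}/2$ for small $\varepsilon_0$. Squaring and dividing by $n$ completes the proof. ∎

### Proof of Proposition 1

Let $X$ now denote the unscaled design. The map $F$ is $1$-Lipschitz and is the gradient of the convex function

$$y\mapsto\max_\theta\{y^TX\theta-|X\theta|^2/2-np(\theta)\}.$$

It has multiplicity at most $e^H$. Indeed, the solutions of (4.1) are the points $w=b-aX(\theta'-\theta)$, where $(\theta,u),(\theta',u')\in\mathcal G$ satisfy the affine equations

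$$nu=X^T(w-X\theta),\qquad nu'=X^T(w+v-X\theta').$$

The remainder $Q(v)=F(y+v)-F(y)-\nabla F(y)v$ is $1$-Lipschitz and vanishes at zero. We may thus again assume that $\delta^2=H/(n\log(1/\varepsilon))$ is small.

Given $X$, the vector $y$ has density at most one, and it lies within $2\sqrt n$ of $X\beta$ except with probability $e^{-cn}$. Apply Theorem 3 in $\mathbb R^n$ with $t=\sqrt\varepsilon$ and $u=H+Cn$. Except with probability $Ce^{-cn}$, we get $E|Q(V)|\le C\delta\sqrt{\varepsilon n}$ for all $t$-regular $V$.

Let $O$ be an independent uniform orthogonal matrix. As in [4], the data $(OX,Oy)$ have the same law as $(X,y)$, and their remainder at $v$ is $OQ(O^Tv)$. For fixed $v$, the vector $O^Tv$ can be coupled with an $N(0,|v|^2\mathrm{Id}/n)$ vector at mean distance at most $|v|/\sqrt n$. Concentration on the sphere then gives $|Q(O^Tv)|\le C\delta\sqrt{\varepsilon n}$, except with probability $e^{-2\delta^2n}$.

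The admissible vectors $v$ have a net of relative mesh $\varepsilon$ with at most $\binom nm(3/\varepsilon)^m\le e^{\delta^2n}$ points, where $m=\lfloor\varepsilon n\rfloor$. A union bound completes the proof. ∎
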